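# Learning Gaussian Bayesian networks by hill climbing: Near-optimal likelihood on every dataset, with and without progressive restriction

Claude

*Autonomous unpublished manuscript*

**Abstract** Hill climbing is the standard heuristic for learning Bayesian networks, and its local optima usually score well even when their structure is wrong. Its known guarantee, that it returns a minimal I-map, assumes faithfulness and a sample that grows while the number n of variables stays fixed. We prove an approximation guarantee for the Gaussian BIC score that holds on every dataset and is uniform in n. The log-likelihood per instance of every local optimum is at least that of any sparse network with well-conditioned families, minus εn, where ε tends to zero with the sample size. From the empty graph, hill climbing attains the same accuracy in penalized score after O(n) moves, for fixed ε. If the correlation matrix has no very large eigenvalue, we determine the worst-case ε: it is the inverse square of the logarithm of the sample size, up to log log factors.

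We then study progressive restriction of the neighborhood. Contrary to a proposition of Gámez, Mateo and Puerta, neither two passes nor any other fixed number guarantee an I-map. However, a number of passes independent of n gives near-optimal likelihood when arcs are forbidden. When edges are forbidden, the search has bad fixed points.

## 1 Introduction

Finding the Bayesian network (BN) with the best score is NP-hard (Chickering, 1996), so in practice one climbs through directed acyclic graphs (DAGs) by adding, deleting and reversing arcs. Gámez et al (2011) supported this practice by showing that, under faithfulness and in the large-sample limit, hill climbing (HC) returns a minimal I-map. They accelerated HC by forbidding the parents that the search has found useless, and stated that two passes of this constrained hill climbing (CHC) retain the guarantee.

A limit with a fixed number of variables says little about the domains for which CHC was designed, such as their experiment with 801 variables and 500 instances. It also leaves the basic question unanswered: how much can be lost by stopping at a local optimum?

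Guarantees for efficient score-based learning have mainly followed two lines:

- *Recovery of a true graph.* Greedy equivalence search is consistent under faithfulness (Chickering, 2002), and has a polynomial variant for sparse graphs (Chickering and Meek, 2015). High-dimensional results need strong faithfulness or similar conditions (Nandy et al, 2018; Zhou and Chang, 2023), or conditions that identify the ordering (Rajendran et al, 2021). They do not cover HC, which need not recover the true graph even from infinite data (Nandy et al, 2018).
- *Approximation of the score.* Specially designed algorithms achieve ratios that deteriorate with the number of parents, for DAGs (Ziegler, 2008) and for polytrees (Harviainen et al, 2026).

We show that, for the Gaussian score, HC itself is an additive approximation scheme. With m instances, every local optimum 𝒢 and every DAG ℋ satisfy

$$\frac{\text{log-likelihood}(\mathcal H)-\text{log-likelihood}(\mathcal G)}{m}\;\le\;\frac{C}{\log\log m}\cdot\frac{n+|\mathcal H|}{\gamma}.$$

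Here C is an absolute constant, |ℋ| is the number of arcs, and γ is the least eigenvalue among the correlation matrices of the families of ℋ. Nothing else is assumed about the data. The correlation matrix may be singular, ℋ may have hubs, and 𝒢 may order the variables in any way. To our knowledge, no guarantee of this kind was known for HC. The convergence is slow, and we prove that no power of 1/m is possible.

The reason for the result is that a sparse Gaussian network can be imitated, in every ordering of the variables, by regressions with moderate coefficients, and a local optimum cannot be much worse than such regressions. The second step is familiar from greedy approximation (Barron et al, 2008). The first is a quantitative matrix counterpart of Szegő's prediction theorem, whose qualitative noncommutative theory goes back to Arveson (1967); see Blecher and Labuschagne (2008). Its proof borrows polynomial approximation of inverses from Demko et al (1984) and one step of the spectral factorization method of Wilson (1969). Insensitivity to the ordering has also been observed for particular spatial models (Datta et al, 2019).

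Section 2 fixes the notation, and Section 3 develops the properties of the score that we need. Sections 4 and 5 contain the main results, for HC and for iterated CHC respectively. Section 6 concludes. Two longer proofs are left to the appendices.

## 2 Preliminaries

A dataset consists of m instances of nonconstant real variables $X_1,\dots,X_n$. Let $x_i\in\mathbb R^m$ be the centered column of $X_i$, scaled to unit length. The Gram matrix R of these vectors is the sample correlation matrix. For a DAG 𝒢, let $\sigma_i$ be the distance from $x_i$ to the span of its parents. We define

$$\ell(\mathcal G)=-\sum_i\log\sigma_i^2\ \ge 0,\qquad f(\mathcal G)=\ell(\mathcal G)-\lambda|\mathcal G|,$$

where λ > 0 is the penalty. Thus ℓ is 2/m times the gain in Gaussian log-likelihood over the empty graph. For λ = (log m)/m, f is the BIC score on the same scale. If some $\sigma_i$ vanishes, the score is +∞, the search stops, and our lower bounds hold trivially.

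HC repeatedly applies the acyclic addition, deletion or reversal with the largest positive difference in f. A DAG with no such move is a *local optimum*.

We compare local optima with arbitrary Gaussian models, given by their precision matrices.

**Definition 1** The *fit* and the *weight* of a positive definite matrix K are

$$\ell(K)=n+\log\det K-\operatorname{tr}(RK),\qquad w(K)=\max\Big\{n,\ \sum_{i,j}|K_{ij}|\Big\}.$$

Let ℋ be a DAG with finite score, and let $b_i$ be the coefficient vector of the i-th least-squares residual, with entry 1 at position i. The fitted precision matrix is $K_{\mathcal H}=\sum_i b_ib_i^T/\sigma_i^2$. It satisfies $\ell(K_{\mathcal H})=\ell(\mathcal H)$, and we write $w(\mathcal H)=w(K_{\mathcal H})$. If the correlation matrix of each node together with its parents has least eigenvalue at least γ, then $\sigma_i^2\ge\gamma\|b_i\|_2^2$, and therefore

$$w(\mathcal H)\le\sum_i\|b_i\|_1^2/\sigma_i^2\le(n+|\mathcal H|)/\gamma. \tag{1}$$

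All these quantities depend on the data only through R. If R is the correlation matrix of a Gaussian distribution p, then

$$\ell(R^{-1})-\ell(\mathcal G)=2\,\mathrm{KL}(p\,\|\,p_{\mathcal G}), \tag{2}$$

where $p_{\mathcal G}$ is the product of the conditionals of p along 𝒢. This vanishes exactly when 𝒢 is an I-map of p.

We write ‖B‖ for the spectral norm, $\|B\|_F$ for the Frobenius norm, ⪯ for the semidefinite order, and |B| for the matrix of absolute values.

**Definition 2** The *absolute norm* of a matrix is $\|B\|_+=\|\,|B|\,\|$.

This norm is submultiplicative, invariant under transposition, monotone in the absolute values of the entries, and at least ‖B‖.

The letters C and c denote positive absolute constants. Note that

$$\ell(K)\le n+\log\det K\le\operatorname{tr}K\le w(K). \tag{3}$$

Hence a bound with error $Cw(K)/\log\log z$ is trivial for bounded z ≥ 16, and in the proofs we may assume that z is large.

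## 3 Finite-sample behavior of the scoring metric

Gámez et al (2011) read a negative score difference as a conditional independence. We read it as a bound on a correlation, which requires no limit.

**Definition 3** A node is *t-stable* in 𝒢 if no acyclic addition of an arc into it raises ℓ by more than t².

**Proposition 1** *Number the nodes in a topological order of 𝒢. Let w ≥ n, and suppose that at most t²w nodes are not t-stable. Let $\Delta=\mathrm{diag}(\sqrt{d_i})$, where $d_i>0$ and $\sum_i d_i\le w$. Then every lower triangular V with positive diagonal satisfies*

$$\ell(\mathcal G)\ge\ell(\Delta V^TV\Delta)-4t\,\|V\|_+\,w .$$

*Proof* Let $z_i$ be the residual of $x_i$ on its parents, scaled to unit length, so that $\langle z_i,x_i\rangle=\sigma_i$. Let $X_i$ be t-stable and j < i. If $X_j$ is a parent, then $\langle z_i,x_j\rangle=0$. Otherwise $X_j\to X_i$ can be added, and this multiplies $\sigma_i^2$ by at most $1-\langle z_i,x_j\rangle^2$. In both cases $|\langle z_i,x_j\rangle|\le t$.

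Put

$$y_i=\sum_jV_{ij}\sqrt{d_j}\,x_j,\qquad a_i=V_{ii}\sqrt{d_i}\,\sigma_i,\qquad s_i=\sum_j|V_{ij}|\sqrt{d_j}.$$

Then

$$\ell(\Delta V^TV\Delta)-\ell(\mathcal G)=\sum_i\big(1+\log a_i^2-\|y_i\|^2\big)\le\sum_i\big(2a_i-1-\|y_i\|^2\big).$$

For a stable node, $a_i\le\langle z_i,y_i\rangle+ts_i\le\|y_i\|+ts_i$, so its term is at most $2ts_i$. For any other node, $a_i\le s_i$, so its term is at most $2s_i$. By Cauchy–Schwarz the sum is at most $2t(\sqrt n+\sqrt w)\|s\|$. Finally, $\|s\|\le\|V\|_+\sqrt w$. □

To compare 𝒢 with a model K, we would like to factor K in the order of 𝒢. The exact factor can be dense, and its absolute norm can grow with n. The next proposition provides substitutes whose absolute norm does not depend on n.

**Proposition 2** *Let 0 < η ≤ 1/2, and let A be a symmetric n × n matrix with A ⪰ ηI and $\|A\|_+\le1$. Write $A=V_*^TV_*$, where $V_*$ is lower triangular with positive diagonal.*

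*(a) For every integer r ≥ 1 there is a lower triangular $V_0$, with the same diagonal as $V_*$, such that*

$$\|V_0-V_*\|_F^2\le n\delta^2/\eta,\qquad\|V_0\|_+\le2\cdot15^r/\sqrt\eta,\qquad\text{where }\delta=2e^{-2r\sqrt\eta}.$$

*(b) For an absolute constant $C_0$, there is a lower triangular V with positive diagonal such that*

$$V^TV\preceq A+3\eta I,\qquad\log\det V^TV\ge\log\det A-4\eta n,\qquad\|V\|_+\le\exp\exp(C_0/\eta).$$

The proof is in Appendix A. Part (a) replaces the inverses in the formula for $V_*$ by polynomials. Its error is small on average, but an arbitrary R could be concentrated on the few directions in which that error is large. Part (b) damps those directions by a triangular correction that hardly changes the determinant. This step is what removes all assumptions on the data.

**Proposition 3** *Let 0 < t ≤ 1/16 and let K be positive definite. If at most t²w(K) nodes of 𝒢 are not t-stable, then*

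$$\ell(\mathcal G)\ge\ell(K)-\frac{C\,w(K)}{\log\log(1/t)} .$$

*Proof* Number the nodes in a topological order of 𝒢. Put w = w(K), $d_i=\sum_j|K_{ij}|$ and $\tilde K=\Delta^{-1}K\Delta^{-1}$. The symmetric nonnegative matrix $|\tilde K|$ fixes the positive vector $(\sqrt{d_i})_i$, so $\|\tilde K\|_+=1$ by Perron–Frobenius.

Thus $A=(1-\eta)\tilde K+\eta I$ meets the hypotheses of Proposition 2, and $\tilde K\preceq A\preceq\tilde K+\eta I$. Take V from part (b) and put $K'=\Delta V^TV\Delta$. Then

$$K'\preceq K+4\eta\Delta^2,\qquad\log\det K'\ge\log\det K-4\eta n .$$

Since R is positive semidefinite with unit diagonal, $\ell(K')\ge\ell(K)-8\eta w$. Proposition 1 now gives

$$\ell(K)-\ell(\mathcal G)\le\big(8\eta+4t\exp\exp(C_0/\eta)\big)\,w .$$

Choose $\eta=2C_0/\log\log(1/t)$. For small t we have η ≤ 1/2, and the second term in the bracket is $4t\exp\sqrt{\log(1/t)}\le4\sqrt t$. □

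## 4 HC: unconstrained hill climbing

### 4.1 Every local optimum has near-optimal likelihood

**Theorem 1** *Let λ ≤ 1/16. On every dataset, every local optimum 𝒢 and every positive definite K satisfy*

$$\ell(\mathcal G)\ge\ell(K)-\frac{C\,w(K)}{\log\log(1/\lambda)} .$$

*Proof* Every node is $\sqrt\lambda$-stable, so Proposition 3 applies. □

Taking $K=K_{\mathcal H}$ and using (1) gives the inequality in the introduction. The competitor may equally be a Gaussian Markov network. Moreover, the proof only uses additions that respect one topological order. The same bound therefore holds for greedy forward selection of parents in any prescribed ordering.

Theorem 1 leaves open the possibility that the likelihood is bought with many arcs, or after a long search. Neither is needed when HC starts from the empty graph.

**Theorem 2** *Let 16 ≤ k ≤ 1/λ and let K be positive definite. On every dataset, HC started from the empty graph reaches, within k·w(K) moves, a DAG 𝒢 with*

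$$f(\mathcal G)\ge\ell(K)-\frac{C\,w(K)}{\log\log k}.$$

*In particular, its output scores at least $f(\mathcal H)-Cw(\mathcal H)/\log\log(1/\lambda)$ for every DAG ℋ with finite score.*

*Proof* Put w = w(K) and $g=k^{-1/2}$. Call a move *large* if it raises f by more than g. If the first ⌈w/g⌉ ≤ kw moves are all large, then f exceeds w, and (3) finishes the proof.

Otherwise, let 𝒢 be the graph at the end of the initial run of large moves. It has at most w/g arcs. No addition raises ℓ by more than g + λ ≤ 2g, so Proposition 3 applies with t² = 2g. The penalty of 𝒢 is at most $\lambda w/g\le w/\sqrt k$. □

A move changes at most two families, so with a cache it requires O(n) new family scores. Fix ε > 0 and a bound on w(ℋ)/n. Once λ is small enough, HC comes within εn of every such ℋ after O(n) moves and O(n²) family scores.

### 4.2 Does HC return an approximate I-map?

The same tools give a high-dimensional version of the I-map guarantee. It concerns the underlying distribution and does not assume faithfulness.

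**Corollary 1** *Consider a sequence of problems in which the data are m independent samples from a Gaussian distribution p on n ≥ 2 variables, whose correlation matrix Σ satisfies $w(\Sigma^{-1})=O(n)$. Run HC from the empty graph, allowing at most s parents per node. If λ → 0, λs → ∞ and (s log n)/m → 0, then the output 𝒢 satisfies $\mathrm{KL}(p\,\|\,p_{\mathcal G})/n\to0$ in probability.*

Suitable λ and s exist whenever (log n)/m → 0.

*Proof* Let 0 < δ < 1. The sample covariance of q given Gaussian variables lies between 1 − δ and 1 + δ times their true covariance, except with probability $2e^{Cq-cm\delta^2}$ (Vershynin, 2018, Section 4.6). Take a union bound over all sets of at most s + 2 variables. With probability tending to one, every residual variance on at most s + 1 regressors is then correct to within a factor 1 + o(1).

On this event, ℓ(𝒢) is at most its population value plus o(n), which is O(n) by (2) and (3). Since f(𝒢) ≥ 0, we get |𝒢| = O(n/λ). Hence only o(n) nodes have s parents. Every other node is o(1)-stable when the score is computed from Σ. Apply Proposition 3 with R = Σ and $K=\Sigma^{-1}$, and use (2). □

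### 4.3 How fast does the gap close?

The rate improves when the data have no very large eigenvalue. We allow entrywise noise in this hypothesis, so that it can hold when m is much smaller than n. For Gaussian samples, the noise level is $\xi=O(\sqrt{(\log n)/m})$ with high probability.

**Theorem 3** *Suppose that $|R_{ij}-\Sigma_{ij}|\le\xi$ for all i, j, where 0 ⪯ Σ ⪯ ΛI and Λ ≥ 1. Suppose that $u=\max\{\sqrt\lambda,\xi\}\le1/16$. Let K be positive definite with absolute row sums at most a, where a ≥ 1. Then every local optimum 𝒢 satisfies*

$$\ell(K)-\ell(\mathcal G)\le C\,an\left(\frac{\log\Lambda+\log\log(1/u)}{\log(1/u)}\right)^2. \tag{4}$$

*If also K ⪰ ηaI with 0 < η ≤ 1/2, then*

$$\ell(K)-\ell(\mathcal G)\le C\,an\,(\Lambda/\eta)\,u^{\sqrt\eta/4}. \tag{5}$$

*Proof* We begin with (5). Apply Proposition 2(a) to A = K/a, in a topological order of 𝒢. Put $E=V_0-V_*$ and $B=V_0^TV_0-A$. The matrices K and $aV_0^TV_0$ have the same determinant, so

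$$\ell(K)-\ell(aV_0^TV_0)=a\operatorname{tr}(RB).$$

Using $\|V_*\|_F\le\sqrt n$ and δ ≤ 2, we have

$$\operatorname{tr}(\Sigma B)\le\Lambda\big(2\sqrt n\|E\|_F+\|E\|_F^2\big)\le4\Lambda n\delta/\eta,$$

$$\operatorname{tr}((R-\Sigma)B)\le\xi n\|B\|_+\le5un\,225^r/\eta .$$

Proposition 1, with $d_i=a$, w = an and t = u, then gives

$$\ell(K)-\ell(\mathcal G)\le\frac{an}{\eta}\big(8\Lambda e^{-2r\sqrt\eta}+13u\,225^r\big).$$

For $r=\lceil\log(1/u)/8\rceil$ we have $e^{-2r\sqrt\eta}\le u^{\sqrt\eta/4}$ and $u\,225^r\le225u^{1/4}$. This proves (5).

For (4), replace K by (1 − η)K + ηaI. This keeps the bound on the row sums, does not decrease the determinant, and lowers the fit by at most ηan. Apply (5) with

$$\sqrt\eta=\frac{4\big(\log\Lambda+4\log\log(1/u)\big)}{\log(1/u)}.$$

Then $(\Lambda/\eta)u^{\sqrt\eta/4}=1/(\eta\log^4(1/u))\le\eta$, and (4) follows. If this η exceeds 1/2, then (4) follows from (3). □

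The logarithmic rate in (4) is a real feature of the search space.

**Theorem 4** *For infinitely many m there are a dataset with m instances, a DAG ℋ with at most four parents per node, and a local optimum 𝒢 of the BIC score, such that*

$$f(\mathcal H)-f(\mathcal G)\ \ge\ \ell(\mathcal H)-\ell(\mathcal G)\ \ge\ \frac{c\,an}{\log^2m}\ \ge\ \frac{c\,w(\mathcal H)}{\log^2m}.$$

*Here $K_{\mathcal H}=R^{-1}$, its absolute row sums are at most a = Θ(log m), and ‖R‖ = O(log m).*

The proof is in Appendix B. A layered network spreads each input so evenly over its outputs that no input–output arc pays its penalty. The local optimum places the intermediate layers last, where acyclicity prevents them from being used to predict the outputs.

Thus, over data with Λ = O(log m) and ξ = 0, the bound (4) is sharp up to a factor (log log m)². The example has η of order 1/log² m. It therefore also shows that, with prefactors polynomial in a, Λ and 1/η, the exponent in (5) cannot be improved by more than a factor O(log(1/η)).

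## 5 Iterated CHC

CHC keeps a set $FP(X_i)$ of forbidden parents for each node, and no longer evaluates the corresponding additions. It puts $X_j$ into $FP(X_i)$ as soon as adding $X_j\to X_i$ shows a negative difference, or deleting it shows a positive one. A reversal is treated as a deletion followed by an addition. There are two versions:

- *Arc-CHC* (Gámez and Puerta, 2005) does only this.
- *Edge-CHC*, the version adopted by Gámez et al (2011), also puts $X_i$ into $FP(X_j)$.

A *pass* starts with empty FP sets and applies the best allowed move until none improves the score. The next pass starts from its output.

### 5.1 Are two passes enough for an I-map?

Proposition 6 of Gámez et al (2011) states that, under faithfulness and in the large-sample limit, two passes from an arbitrary initial DAG return a minimal I-map. This fails in their own discrete setting. The arc added in one pass can create a dependence that the same pass has already ruled out.

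**Proposition 4** *For every q ≥ 1 there are a positive faithful distribution on 2q + 5 binary variables and an initial DAG with the following property. In the large-sample limit, with the BDeu or BIC score, q passes of either version of CHC return a DAG that is not an I-map.*

*Proof* Put k = q + 2. The true DAG has the arcs

$$U_k\to P\to Y\to U_1,\qquad U_j\leftarrow L_j\to U_{j+1}\quad(1\le j<k).$$

Its skeleton is a single cycle. The colliders on this cycle are $U_1,\dots,U_{k-1}$, and they have no children. We choose positive faithful parameters whose conditional mutual informations satisfy

$$I(P;Y\mid U_1,\dots,U_k)<I(P;Y\mid U_1,\dots,U_i)\qquad(0\le i<k). \tag{6}$$

Such parameters exist. Indeed, (6) holds when $U_k\to P\to Y$ is a chain of noisy copies of a fair bit and all other variables are independent fair bits. It is an open condition, and faithful parameters are dense (Meek, 1995).

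For 0 ≤ i ≤ q, define a DAG $\mathcal G_i$ with the order $U_1,\dots,U_k,P,Y,L_{k-1},\dots,L_1$. It is complete on $U_1,\dots,U_k,P$, and

$$Pa(Y)=\{P,U_1,\dots,U_i\},\qquad Pa(L_j)=\{Y,U_1,\dots,U_{j+1},L_{j+1}\},$$

where $L_k$ is omitted. Consecutive nodes are adjacent. Hence only forward arcs can be added, and only arcs between consecutive nodes can be reversed.

By d-separation on the cycle, we have three facts:

- Every node depends on each of its parents given its other parents.
- Every node except Y is independent of its remaining predecessors given its parents.
- Given its parents, Y depends on $U_{i+1}$ and is independent of each $U_l$ with l > i + 1.

The scores are locally consistent: in the limit, an addition improves the score if the corresponding conditional dependence holds, and worsens it otherwise (Chickering, 2002). So no deletion improves the score, and $U_{i+1}\to Y$ is the only addition that does.

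Next consider reversals. Those within $U_1,\dots,U_k,P$ give equivalent DAGs and have difference zero. For the others, we use that a family score divided by m tends to minus the conditional entropy.

- Reversing $P\to Y$ loses score, by (6).
- Reversing $Y\to L_{k-1}$ loses score. It removes a useful parent of $L_{k-1}$, while Y is independent of $L_{k-1}$ given Pa(Y), because i ≤ k − 2.
- Reversing $L_{j+1}\to L_j$ loses score. Before the reversal, the two conditional entropies sum to the entropy of the pair given all earlier nodes. Afterwards the sum is strictly larger, because $L_j$ depends on $U_{j+2}$ given $Y,U_1,\dots,U_{j+1}$.

For i < q, a pass from $\mathcal G_i$ therefore forbids $U_{i+2}\to Y$, moves to $\mathcal G_{i+1}$, and stops. After q passes from $\mathcal G_0$ we are at $\mathcal G_q$. In this graph Y still depends on its nondescendant $U_{q+1}$ given its parents. □

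### 5.2 Forbidding arcs: few passes give near-optimal likelihood

An exact I-map can thus require a number of passes linear in n. For any fixed accuracy per variable, however, the number of passes needed does not grow with n.

**Theorem 5** *Let k be an integer with 16 ≤ k ≤ 1/λ, and let K be positive definite. On every dataset, if a pass of arc-CHC from $\mathcal G_0$ raises f by at most w(K)/k, then*

$$\ell(\mathcal G_0)\ge\ell(K)-\frac{C\,w(K)}{\log\log k}. \tag{7}$$

*Consequently, when passes are iterated from the empty graph, at most k of them start from a DAG that violates (7).*

*Proof* Put w = w(K) and $g=k^{-1/2}$, and define large moves as in Theorem 2. Let 𝒢 be the graph at the end of the initial run of large moves in the pass. This run has at most w/(kg) = gw moves, so it changes the parents of at most 2gw nodes.

Let $X_i$ be any other node, and consider an acyclic addition $X_j\to X_i$ to 𝒢. If it is allowed, its difference is at most g. If it is forbidden, it was evaluated during this pass with the same parents of $X_i$, so its difference is negative. In both cases it raises ℓ by at most g + λ ≤ 2g.

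Proposition 3 therefore applies to 𝒢 with t² = 2g. Since

$$\ell(\mathcal G)-\ell(\mathcal G_0)\le w/k+\lambda gw\le2w/k,$$

we obtain (7).

For the last claim, every pass that starts from a violating DAG gains more than w/k. After k such passes we have ℓ ≥ f > w ≥ ℓ(K), and this remains true from then on. □

Since w(K) ≥ n, the theorem also gives a stopping rule. A pass that gains at most n/k certifies (7) for all K at once.

### 5.3 Forbidding edges: bad fixed points

The argument above needs each prohibition to come from a test made at the node that it restricts. Edge-CHC lacks this property, and the conclusion can then fail even when a pass gains nothing.

**Proposition 5** *For every sufficiently small λ there are a dataset, DAGs $\mathcal G_0$ and ℋ, and an order for scanning the nodes, such that edge-CHC makes no move from $\mathcal G_0$, although*

$$\ell(\mathcal H)-\ell(\mathcal G_0)\ge f(\mathcal H)-f(\mathcal G_0)\ge c\,w(\mathcal H).$$

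*Proof* It suffices to specify a positive definite R, since any such correlation matrix is realized by a dataset with m > n. Let $\rho=\sqrt{7/8}$ and let $Y_0$ be standard Gaussian. Define $Y_j$ and $Z_j$ for 0 ≤ j ≤ 2q by

$$Z_j=\rho Y_j+e_j,\qquad Y_{j+1}=2(Y_j-\rho Z_j)+e'_{j+1},$$

with independent Gaussian noises of variances 1/8 and 1/2 respectively. All these variables have variance one. Their precision matrix has bounded absolute row sums, so their covariance is at least cI.

Add mutually uncorrelated variables $B_q,\dots,B_{2q}$ of variance one, uncorrelated with all $Z_j$, such that

$$\operatorname{Cov}(B_s,Y_j)=\theta\,2^{j-s}\ \text{ for }j\le s,\qquad\operatorname{Cov}(B_s,Y_j)=0\ \text{ for }j>s .$$

This cross-covariance matrix has norm at most 2θ. Hence R is positive definite for a small absolute constant θ > 0. Choose q so that $-\log(1-\theta^24^{-q})<\lambda$.

Let $\mathcal G_0$ be the generating DAG of the $Y_j$ and $Z_j$, with the $B_s$ isolated. It maximizes the likelihood of the $Y_j$ and $Z_j$, so no addition or reversal among them helps. Each deletion lowers ℓ by at least a fixed amount, which exceeds λ.

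Scan the heads of the candidate arcs in the order

$$Y_0,\dots,Y_q,\ B_q,\ Y_{q+1},\ B_{q+1},\ \dots,\ Y_{2q},\ B_{2q},\ Z_0,\dots,Z_{2q}.$$

For j ≤ s, the first test of the pair $\{Y_j,B_s\}$ is the addition $B_s\to Y_j$. If j ≥ 1, the residual of $Y_j$ has covariance $\theta2^{j-s}-2\theta2^{j-1-s}=0$ with $B_s$, so the difference is negative. If j = 0, it is negative by the choice of q. Every other pair containing some $B_s$ is uncorrelated and is first tested with an isolated head. Thus every edge at a $B_s$ is forbidden at its first test, and no move is made.

Finally, let ℋ add the q + 1 arcs $Y_s\to B_s$. Each raises f by at least θ² − λ, while w(ℋ) = O(q). □

## 6 Conclusions

For the Gaussian score, the quality of hill climbing does not depend on faithfulness, on a correct model or on finding a good ordering. On every dataset, every local optimum nearly matches the likelihood of every model of bounded weight per variable. From the empty graph, HC nearly matches the penalized score as well. The same fact is a warning for causal interpretation: since every ordering admits a nearly optimal fit, a small gap per variable is by itself no evidence that the arcs point the right way.

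For progressive restriction, the two-pass I-map guarantee is false. Its purpose, a bounded number of passes with a provable outcome, is met by Theorem 5 when arcs are forbidden.

The restriction to the Gaussian score matters. For discrete data made of independent noisy parity triples, the empty graph is a local optimum with a loss proportional to n.

Two questions remain open. First, for completely arbitrary data, we have placed the worst-case gap per unit of weight between 1/log² m and 1/log log m, and we do not know its exact order. Second, our negative examples use nonempty initial graphs, and we do not know whether better bounds hold for runs from the empty graph.

## A Proof of Proposition 2

**A polynomial inverse.** Let $T_r$ be the Chebyshev polynomial of degree r, and define the polynomial $\varphi(x)=\sum_l\varphi_lx^l$ by

$$1-x\varphi(x)=T_r\!\Big(\frac{1+\eta-2x}{1-\eta}\Big)\Big/\,T_r\!\Big(\frac{1+\eta}{1-\eta}\Big).$$

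The denominator is at least 1. It is also at least $\frac12\big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\big)^r\ge\frac12e^{2r\sqrt\eta}$. The absolute coefficients of the linear argument in the numerator sum to at most 7. By the recurrence $T_{l+1}(y)=2yT_l(y)-T_{l-1}(y)$, those of the numerator sum to at most $15^r$. Hence

$$|1-x\varphi(x)|\le\delta\ \text{ on }[\eta,1],\qquad\sum_l|\varphi_l|\le15^r. \tag{8}$$

**Part (a).** Fix i, and put α = {1,…,i} and β = {i+1,…,n}. The Schur complement

$$M=A_{\alpha\alpha}-A_{\alpha\beta}A_{\beta\beta}^{-1}A_{\beta\alpha}$$

equals $(V_*)_{\alpha\alpha}^T(V_*)_{\alpha\alpha}$. Therefore $(V_*)_{ij}=M_{ij}/\sqrt{M_{ii}}$ for j ≤ i. Also M ⪰ ηI, so $\eta\le M_{ii}\le1$.

Let $\tilde M$ be the same expression with $\varphi(A_{\beta\beta})$ in place of $A_{\beta\beta}^{-1}$. Define $(V_0)_{ij}=\tilde M_{ij}/\sqrt{M_{ii}}$ for j < i, and keep the diagonal entry of $V_*$.

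By (8), $\tilde M-M$ lies between $\pm\delta A_{\alpha\beta}A_{\beta\beta}^{-1}A_{\beta\alpha}$ in the semidefinite order. Since $A_{\alpha\beta}A_{\beta\beta}^{-1}A_{\beta\alpha}\preceq A_{\alpha\alpha}\preceq I$, we get $\|\tilde M-M\|\le\delta$. So every row of $V_0-V_*$ has length at most $\delta/\sqrt\eta$, which is the first bound.

For the second bound, we have entrywise

$$|V_0|\le I+\eta^{-1/2}\Big(|A|+\sum_l|\varphi_l|\,|A|^{l+2}\Big).$$

Thus $\|V_0\|_+\le1+(1+15^r)/\sqrt\eta\le2\cdot15^r/\sqrt\eta$.

**Part (b), step 1: measuring the error.** Take $r=\lceil\log(8/\eta^2)/(2\sqrt\eta)\rceil$, so that δ ≤ η²/4 and r ≤ C/η. Put

$$S=\varphi(A)/(1-\delta),\qquad W=V_0SV_0^T.$$

By (8), $A^{-1}\preceq S\preceq(1+3\delta)A^{-1}$ and $\|S\|_+\le2\cdot15^r$. The matrix $E=V_0-V_*$ is strictly lower triangular, and so is $EV_*^{-1}$. Therefore

$$\operatorname{tr}(V_0A^{-1}V_0^T)=\|I+EV_*^{-1}\|_F^2=n+\|EV_*^{-1}\|_F^2\le n(1+\delta^2/\eta^2).$$

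It follows that W is positive definite, with tr W ≤ (1 + η)n.

**Step 2: a triangular correction.** Let F be the lower triangular matrix with $F+F^T=I+W$. This is the step of Wilson's iteration. We have

$$FF^T-W=(F-I)(F-I)^T\succeq0 .$$

Hence $V_1=F^{-1}V_0$ satisfies $V_1SV_1^T\preceq I$. Equivalently, $\|V_1S^{1/2}\|\le1$, and so

$$V_1^TV_1\preceq S^{-1}\preceq A. \tag{9}$$

Moreover,

$$2\log\det F=2\sum_i\log\frac{1+W_{ii}}2\le\operatorname{tr}W-n\le\eta n .$$

Since $\det V_0=\det V_*$, this gives

$$\log\det V_1^TV_1\ge\log\det A-\eta n. \tag{10}$$

**Step 3: controlling the absolute norm.** We replace $F^{-1}$ by a polynomial in F. Put $b=1+\|W\|_+$. Then $\|F\|\le\|F\|_+\le b$, and

$$b\le1+8\cdot15^{3r}/\eta\le e^{C/\eta}.$$

Let h = 1/(2b²). Because $F+F^T\succeq I$,

$$\|I-hF\|^2\le1-h+h^2b^2=1-h/2 .$$

For $q=\lceil8b^2\log(1/\eta)\rceil$, the lower triangular matrix $Q=(I-hF)^q$ therefore has ‖Q‖ ≤ η. Define

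$$V=(I-Q)V_1=h\sum_{l=0}^{q-1}(I-hF)^l\,V_0 .$$

By (9), $V^TV\preceq(1+\eta)^2A\preceq A+3\eta I$. The diagonal entries of I − Q are at least 1 − η. So V has positive diagonal, and (10) gives

$$\log\det V^TV\ge\log\det A-\eta n+2n\log(1-\eta)\ge\log\det A-4\eta n .$$

Finally,

$$\|V\|_+\le h\sum_{l=0}^{q-1}(1+hb)^l\,\|V_0\|_+\le e^{q/(2b)}\|V_0\|_+\le e^{4b\log(1/\eta)+1}\|V_0\|_+\le\exp\exp(C_0/\eta).\qquad\square$$

## B Proof of Theorem 4

**The data.** Let k ≥ 10 and $N=4^k$. Index the coordinates of $\mathbb R^N$ by strings of k digits in base four. Fix an orthogonal 4 × 4 matrix with entries ±1/2, and let $O_j$ apply it to the j-th digit. Put

$$\tau_j=\frac{2^{-j}+1/k}{100}\quad(1\le j\le k),\qquad\bar\tau_j=1-\prod_{l>j}(1-\tau_l)\quad(0\le j<k).$$

Then $1/(100k)\le\bar\tau_j\le1/50$ and $\tau_1\le\bar\tau_1\le4\tau_1$.

Define layers $X^0,\dots,X^k\in\mathbb R^N$ by

$$X^j=\sqrt{1-\tau_j}\,O_jX^{j-1}+\sqrt{\tau_j}\,e^j,$$

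where $X^0,e^1,\dots,e^k$ are independent standard Gaussian vectors. Let ℋ be the generating DAG, and R the correlation matrix of these n = (k + 1)N variables.

Each layer is standard Gaussian, so ‖R‖ ≤ k + 1. The matrix $K_{\mathcal H}=R^{-1}$ has absolute row sums at most a = Ck. Nodes in layers i < j are correlated exactly when their indices agree outside the digits i + 1,…,j. Their squared correlation is then $4^{i-j}\prod_{i<l\le j}(1-\tau_l)$.

Let m be the largest integer for which λ = (log m)/m satisfies $1-e^{-\lambda}\ge1/N$. Then m ~ kN log 4. For large k we therefore have m > n, so R is the sample correlation matrix of a dataset with m instances. We also have

$$1/N\le1-e^{-\lambda}\le4/N. \tag{11}$$

An arc whose squared partial correlation, given the other parents, is ρ² contributes −log(1 − ρ²) to ℓ. By (11), adding it does not help if ρ² ≤ 1/N, and deleting it does not help if ρ² ≥ 4/N.

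**The graph 𝒢.** Nodes in layers 0 and k have no parents. A node x in a middle layer j has two groups of parents:

- its *near parents*, the four nodes of layer j − 1 that are correlated with x;
- its *far parents*, the $4^{k-j}$ nodes of layer k that are correlated with x.

Let $\mathcal G^+$ be 𝒢 together with all arcs from layer 0 to layer k.

The rotated layers $(O_j\cdots O_1)^TX^j$ form N independent copies of one Markov chain. Hence, given layers 0,…,j − 1 and k, the middle layer $X^j$ has scalar covariance, and its mean is a linear combination of $O_jX^{j-1}$ and $(O_k\cdots O_{j+1})^TX^k$. Similarly, $X^k$ given $X^0$ has covariance $\bar\tau_0I$. So $\mathcal G^+$ is an I-map and maximizes ℓ, and

$$\ell(\mathcal H)-\ell(\mathcal G)=\ell(\mathcal G^+)-\ell(\mathcal G)=N\log(1/\bar\tau_0)\ge N .$$

We also have $|\mathcal G|\ge N^2/4\ge4kN=|\mathcal H|$, $w(\mathcal H)\le an=O(k^2N)$ and log m = Θ(k). This gives the stated inequalities. It remains to show that 𝒢 is a local optimum.

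**Additions.** A middle node has the same parents and descendants in 𝒢 as in $\mathcal G^+$, so no new parent raises its likelihood. For a node in layer 0 or k, every middle node correlated with it is its descendant. All its other squared correlations are below 1/N.

**Partial correlations.** Let x be in a middle layer j, with a near parent u and a far parent v. The only node of layer j that is correlated with both is x. Hence Cov(u,v) = Cov(u,x)Cov(x,v), and the two groups are independent given x.

Suppose that one group has s members and, on its own, leaves x with residual variance τ. Let τ′ be the corresponding variance for the other group. For the near group $(s,\tau)=(4,\tau_j)$, and for the far group $(s,\tau)=(4^{k-j},\bar\tau_j)$.

By conditional independence, the inverse residual variance given both groups is 1/τ + 1/τ′ − 1. Members of a group are uncorrelated and have equal squared correlations with x. Removing one member therefore replaces τ by τ + (1 − τ)/s. The squared partial correlation of that member is thus

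$$\rho^2=\frac{1-\tau}{(s\tau+1-\tau)(1+\tau/\tau'-\tau)}. \tag{12}$$

**Deletions.** For a near parent, τ ≤ 1/100 and τ/τ′ ≤ k, so ρ² ≥ 1/(2k + 2) ≥ 4/N. For a far parent, the denominator of (12) is at most

$$\big(4^{k-j}/50+1\big)\cdot3\min\{2^j,k\}\le0.03N+3k\le N/5 .$$

The numerator is at least 0.98, so again ρ² ≥ 4/N.

**Reversals.** First consider an arc into a layer j ≥ 2. If it comes from a far parent v, then v is also a parent of the near parents of its head, so the reversal creates a cycle. If it comes from a near parent, both ends are middle nodes. An acyclic reversal in 𝒢 is then also acyclic in $\mathcal G^+$, and has the same difference there. This difference is not positive, because $\mathcal G^+$ maximizes ℓ.

Finally, consider an arc into layer 1. Its tail has no parents, so the reversed arc has squared partial correlation (1 − τ)/s. By (12), the reversal does not help provided that

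$$\Big(\tau+\frac{1-\tau}{s}\Big)\Big(1+\frac{\tau}{\tau'}-\tau\Big)\le1 .$$

The left side is at most 0.26 · 2 for a near parent and at most 0.03 · 5 for a far parent. Hence 𝒢 is a local optimum. □
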